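\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A uniform estimate for the first moment function of $GL_n(\mathbb C)/U_n$
and the recovery of singular values from Lyapunov exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g\in GL_n(\mathbb C)$, and consider the random walk with increments uniformly
distributed on $U_ngU_n$. We prove that its Lyapunov exponents, i.e., the first
moment function $m_{\bf 1}(g)$, determine the singular values of $g$, and we describe
all vectors which occur. The vector $\ell_1$ of annealed exponents, which encodes the
characteristic polynomial of $gg^*$, satisfies the uniform estimate
$$\tfrac1n\|\ell_1(g)-\ell_1(\tilde g)\|\le\|m_{\bf 1}(g)-m_{\bf 1}(\tilde g)\|
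\le\|\ell_1(g)-\ell_1(\tilde g)\|.$$
More generally, the generalized Lyapunov exponents defined by the $p$-th moments of
the principal minors determine the singular values for every $p\ge-1$. The bound $-1$
is optimal: for each $p\in[-4/3,-1[$ uniqueness fails in some dimension. All results
concern complex matrices.
\end{abstract}

\section{Introduction}

Let $n\ge2$, $G:=GL_n(\mathbb C)$ and $K:=U_n(\mathbb C)$ with normalized Haar
measure $dk$. Fix $g\in G$ with singular values
$\sigma(g)=(\sigma_1\ge\dots\ge\sigma_n)$, and let $S_N:=X_1\cdots X_N$ with
independent factors which are uniformly distributed on $KgK$. It is classical (see
\cite{N}) that $\frac2N\ln\sigma(S_N)$ tends almost surely to the vector
$m_{\bf 1}(g)$ with the components
\begin{equation}
m_{\bf 1}(g)_r:=\int_K\ln\frac{\Delta_r(k^*gg^*k)}{\Delta_{r-1}(k^*gg^*k)}\,dk
\qquad(r=1,\dots,n).
\end{equation}
Here $\Delta_r$ is the upper left $r\times r$ minor, and $\Delta_0:=1$. Thus
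$m_{\bf 1}(g)$ is twice the Lyapunov spectrum of the walk. Voit \cite{V} shows that
this first moment function controls the spherical functions near the trivial one
uniformly on $G$, and that it is the drift in a central limit theorem. On the way he
proves that $m_{\bf 1}-2\ln\sigma$ is bounded on $G$ (Lemma 3.1 of \cite{V}). So the
Lyapunov exponents determine the singular values up to bounded factors. We ask whether
they determine them exactly.

This question belongs to a one-parameter family. For $p\ne0$ put
\begin{equation}
\psi_{r,p}(g):=\int_K\Delta_r(k^*gg^*k)^p\,dk,\qquad
\ell_p(g):=\Bigl(\frac1p\ln\frac{\psi_{r,p}(g)}{\psi_{r-1,p}(g)}\Bigr)_{r=1,\dots,n},
\end{equation}
and let $\ell_0:=\lim_{p\to0}\ell_p=m_{\bf 1}$. The $\psi_{r,p}$ are spherical
functions, and hence $E\,\psi_{r,p}(S_N)=\psi_{r,p}(g)^N$. If $gg^*$ is diagonal with
decreasing entries, then $\Delta_r(k^*gg^*k)/(\sigma_1\cdots\sigma_r)^2$ lies between
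$|\Delta_r(k)|^2$ and $1$ by the Cauchy--Binet formula. As $|\Delta_r(k)|^{2p}$ is
integrable for $p>-1$, we get for these $p\neq 0$
$$\ln\psi_{r,p}(g)=\lim_{N\to\infty}\frac1N
\ln E\bigl((\sigma_1(S_N)\cdots\sigma_r(S_N))^{2p}\bigr).$$
We therefore call $\ell_p(g)$ the vector of generalized Lyapunov exponents of order
$p$. The annealed case $p=1$ is elementary: $\binom nr\psi_{r,1}(g)$ is the $r$-th
elementary symmetric function of the eigenvalues of $gg^*$, so that $\ell_1(g)$
determines $\sigma(g)$.

Earlier work on Lyapunov exponents treats the direct problem. Forrester \cite{F}
computed them as ratios of determinants for complex Gaussian matrices with an arbitrary
covariance. In the limit $n\to\infty$ they are given by the $S$-transform of the
limiting spectral law, and thus determine this law; see Kargin \cite{K}. For finite
$n$, the closest uniqueness results come from convex geometry. For \emph{real} matrices,
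the analogues of $\psi_{r,1/2}$ and $\psi_{r,-1/2}$ are, up to constants, the intrinsic
volumes of an ellipsoid and the dual volumes of its polar. Myroshnychenko, Tatarko and
Yaskin showed that an ellipsoid is determined by its dual volumes \cite{MTY1} and,
very recently, by its intrinsic volumes \cite{MTY2}. The latter was conjectured by
Gusakova and Zaporozhets and proved for $n=3$ in \cite{PT}. The proofs in
\cite{MTY1} and \cite{MTY2} rest on one-dimensional integral formulas for these two
particular orders. We know of no earlier result in arbitrary dimension for the Lyapunov
exponents, or for an interval of orders.

Our first theorem answers the question above with constants which are uniform on $G$.
We write $x\cdot y$ and $\|x\|$ for the Euclidean scalar product and norm.

\begin{theorem}\label{uniform}
Let $g,\tilde g\in G$ and $\delta:=\|m_{\bf 1}(g)-m_{\bf 1}(\tilde g)\|$. Then:
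\begin{enumerate}
\item[\rm(1)] $\frac1n\|\ell_1(g)-\ell_1(\tilde g)\|\le\delta\le
\|\ell_1(g)-\ell_1(\tilde g)\|$.
\item[\rm(2)] $\|\ln\sigma(g)-\ln\sigma(\tilde g)\|\le M(\delta+\delta^{1/n})$ with a
constant $M=M(n)$.
\end{enumerate}
The factor $1/n$ in {\rm(1)} cannot be replaced by $1/(n-1)$, and the exponent $1/n$
in {\rm(2)} cannot be increased.
\end{theorem}

For instance, let $Y$ be a standard complex Gaussian matrix and $\Sigma$ positive
definite. By the $QR$-decomposition of $Y$, the Lyapunov spectrum of products of
independent copies of $\Sigma^{1/2}Y$ is $\frac12m_{\bf 1}(\Sigma^{1/2})$ plus a
fixed vector. Hence the exponents computed in \cite{F} determine the eigenvalues of
$\Sigma$.

The inverse mapping and the range of $m_{\bf 1}$ are as follows.

\begin{theorem}\label{range}
Let $m\in\mathbb R^n$ with $m_1\ge\dots\ge m_n$. There is exactly one polynomial
$P(t)=\sum_{r=0}^nc_rt^r$ with positive coefficients such that $c_0=1$,
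$\ln c_n=m_1+\dots+m_n$, and
\begin{equation}\label{system}
c_r\int_0^\infty\frac{t^{r-1}}{P(t)}\,dt=m_r-m_{r+1}+\frac n{r(n-r)}
\qquad(0<r<n).
\end{equation}
We have $m=m_{\bf 1}(g)$ if and only if $P(t)=\det(I+tgg^*)$. In particular,
$m\in m_{\bf 1}(G)$ if and only if all zeros of $P$ are real.
\end{theorem}

The proof shows that $P$ is found by minimizing an explicit strictly convex function.
We now turn to arbitrary orders.

\begin{theorem}\label{main}
\begin{enumerate}
\item[\rm(1)] Let $p\ge-1$ and $g,\tilde g\in G$ with $\sigma(g)\ne\sigma(\tilde g)$.
Then $\ell_p(g)\ne\ell_p(\tilde g)$. For $p>-1$ we even have
\begin{equation}\label{mono}
\bigl(\ell_p(g)-\ell_p(\tilde g)\bigr)\cdot
\bigl(\ell_{p+1}(g)-\ell_{p+1}(\tilde g)\bigr)>0.
\end{equation}
\item[\rm(2)] For each $p\in[-4/3,-1[$ there are $n$ and
$g,\tilde g\in GL_n(\mathbb C)$ with $\sigma(g)\ne\sigma(\tilde g)$ and
$\ell_p(g)=\ell_p(\tilde g)$.
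\end{enumerate}
\end{theorem}

Geometrically, (1) says that for each $p\ge-1$ a centered Hermitian ellipsoid in
$\mathbb C^n$ is determined, up to a unitary map, by the $p$-th means of the volumes
of its projections onto the complex subspaces of dimensions $1,\dots,n$.

The plan is the following. In Section 2 we show that $m_{\bf 1}$, regarded as a
function of $\ell_1$, is the gradient of a convex function. This yields Theorems
\ref{uniform} and \ref{range} and the orders $p=0,-1$. In Section 3 we reach the other
orders $p>-1$ along a flow whose Hamiltonian is concave in the positions and convex in
the momenta. The ranges $p>0$ and $-1<p<0$ need different canonical coordinates.
Section 4 contains the counterexamples, and the linear algebra is gathered in an
appendix.

In contrast to \cite{V}, we do not cover $GL_n(\mathbb R)$. Our proofs start from the
determinantal formula for the spherical functions of the complex group, and we do not
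know whether $m_{\bf 1}$ separates the double cosets of $GL_n(\mathbb R)$ for all $n$.

\section{Proof of the uniform estimate for the first moment function}

Throughout the paper, $a_1\ge\dots\ge a_n>0$ are the eigenvalues of $gg^*$, and
$$P(t):=\prod_{i=1}^n(1+ta_i)=\sum_{r=0}^ne_rt^r.$$
Objects which belong to $\tilde g$ carry a tilde. Let $C$ be the companion matrix with
$C_{i,1}=(-1)^{i-1}e_i$, $C_{i,i+1}=1$, and all other entries zero. Its eigenvalues
are the $a_i$. We first express the spherical functions by $C$.

\begin{lemma}\label{GN}
For $p\in\mathbb R$ and $r=1,\dots,n$,
$$\Delta_r(C^p)=d_r(p)\,\psi_{r,p}(g)\qquad\text{with}\qquad
d_r(p):=\prod_{i\le r<j}\Bigl(1+\frac p{j-i}\Bigr),$$
where $\psi_{r,0}:=1$. In particular, $\Delta_r(C^p)>0$ for $p>-1$, and
$\Delta_r(C^{-1})=0$ for $r<n$.
\end{lemma}

\begin{proof}
Put $\lambda_j:=n-j+p$ for $j\le r$ and $\lambda_j:=n-j$ for $j>r$. For distinct
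$a_i$, the Gelfand--Naimark formula (see Theorem IV.5.7 of \cite{H}) reads
\begin{equation}\label{alternant}
d_r(p)\,\psi_{r,p}(g)=\det(a_i^{\lambda_j})/\det(a_i^{n-j}).
\end{equation}
By Lemma \ref{companion}(1), the right hand side is $\Delta_r(C^p)$. The general case
follows by continuity.
\end{proof}

As in \cite{BNST} and \cite{MTY2}, it is useful to admit all polynomials with positive
coefficients. For $h\in\mathbb R^n$ and $t>0$ let
$$P_h(t):=\sum_{r=0}^nc_rt^r,\qquad c_r:=\exp(h_1+\dots+h_r),\qquad
\pi_r(t):=\frac{c_rt^r}{P_h(t)}.$$
Let $N_t$ be a random variable with the distribution $(\pi_0(t),\dots,\pi_n(t))$, and
put $T_r:=\pi_r+\dots+\pi_n$. We define
$$\Phi(h):=\int_0^\infty\Bigl(\ln\frac{P_h(t)}{(1+t)^n}
-\frac t{1+t}\sum_{r=1}^nh_r\Bigr)\frac{dt}t.$$
The bracket and its $h$-derivatives are $O(t)$ at $0$ and $O(1/t)$ at $\infty$, locally
uniformly in $h$. Hence $\Phi$ is smooth, and for $\eta\in\mathbb R^n$,
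\begin{equation}\label{derivatives}
\partial_r\Phi=\int_0^\infty\Bigl(T_r(t)-\frac t{1+t}\Bigr)\frac{dt}t,\qquad
\eta\cdot\Phi''\eta=\int_0^\infty{\rm Var}(\eta_1+\dots+\eta_{N_t})\,\frac{dt}t.
\end{equation}
In particular, $\Phi''$ is positive definite. As $\sum_rT_r=tP_h'/P_h$, we also have
\begin{equation}\label{gaps}
\sum_{r=1}^n\partial_r\Phi=\ln c_n,\qquad
\partial_r\Phi-\partial_{r+1}\Phi=c_r\int_0^\infty\frac{t^{r-1}}{P_h(t)}\,dt.
\end{equation}

The polynomial $P$ belongs to the vector $h(g)$ with
$$h(g)_r:=\ln\frac{e_r}{e_{r-1}}=\ell_1(g)_r+\ln\frac{n-r+1}r.$$
One has $\Phi(h(g))=\frac12\sum_i(\ln a_i)^2$. The integrals in (\ref{gaps}) appear as
derivatives of this sum in the proof of the sum of squared logarithms inequality
\cite{BNST}. Their link with the Lyapunov exponents is the next lemma.

\begin{lemma}\label{gradient}
Let $\beta_r:=\sum_{j\ne r}1/(j-r)$, where $j$ runs through $1,\dots,n$. Then
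$$m_{\bf 1}(g)_r+\beta_r=(\ln C)_{rr}=\partial_r\Phi(h(g)).$$
\end{lemma}

\begin{proof}
Differentiation of Lemma \ref{GN} at $p=0$ gives
$$\sum_{i\le r}(\ln C)_{ii}=\sum_{i\le r}\beta_i+\sum_{i\le r}m_{\bf 1}(g)_i,$$
and thus the first equation. The second one follows from (\ref{derivatives}), Lemma
\ref{companion}(2), and
$$\ln C=\int_0^\infty\Bigl(tC(I+tC)^{-1}-\frac t{1+t}I\Bigr)\frac{dt}t.\qedhere$$
\end{proof}

Let $\Omega$ be the convex set of all $h$ for which $h_r-\ln\frac{n-r+1}r$ is
nonincreasing in $r$. By Newton's inequalities, $h(G)\subset\Omega$.

\begin{lemma}\label{hessian}
On $\Omega$ we have $\frac1nI\le\Phi''\le I$.
\end{lemma}

\begin{proof}
The entries
$\int_0^\infty{\rm Cov}(1_{N_t\ge r},1_{N_t\ge j})\,dt/t$ of $\Phi''$ are nonnegative.
Since ${\rm Cov}(1_{N_t\ge r},N_t)=tT_r'(t)$ and $\int_0^\infty T_r'\,dt=1$, the
symmetric matrix $\Phi''$ is stochastic. This gives the upper bound.

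For the lower bound fix $t$ and $r$, and put
$$A_j:=j\pi_j,\qquad B_j:=(n-j+1)\pi_{j-1},\qquad\theta:=\frac{A_r}{A_r+B_r}.$$
On $\Omega$ the ratio $A_j/B_j$ is nonincreasing in $j$. Therefore
$f_j:=(1-\theta)A_j-\theta B_j$ is nonnegative for $j<r$ and nonpositive for $j>r$.
From $j-n\theta=(1-\theta)j-\theta(n-j)$ we obtain
$$\sum_{j\ge r}(j-n\theta)\pi_j=(1-\theta)A_r+\sum_{j>r}f_j,\qquad
\sum_{j<r}(n\theta-j)\pi_j=\theta B_r-\sum_{0<j<r}f_j.$$
Both expressions are at most $A_rB_r/(A_r+B_r)$. The number
$tT_r'=E((1_{N_t\ge r}-T_r)(N_t-n\theta))$ is their convex combination with the weights
$1-T_r$ and $T_r$, and so it obeys the same bound.

Now let $y_j:=\eta_1+\dots+\eta_j-E(\eta_1+\dots+\eta_{N_t})$ for $j=0,\dots,n$. By
the Cauchy--Schwarz inequality,
$$\sum_{r=1}^ntT_r'\,\eta_r^2\le\sum_{r=1}^n\frac{A_rB_r}{A_r+B_r}(y_r-y_{r-1})^2
\le\sum_{r=1}^n(A_ry_r^2+B_ry_{r-1}^2)=n\sum_{j=0}^n\pi_jy_j^2.$$
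Integration against $dt/t$ yields $\|\eta\|^2\le n\,\eta\cdot\Phi''\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
By Lemma \ref{gradient}, $m_{\bf 1}(g)-m_{\bf 1}(\tilde g)$ is the image of
$\ell_1(g)-\ell_1(\tilde g)$ under the mean of $\Phi''$ over the segment from
$h(\tilde g)$ to $h(g)$. Lemma \ref{hessian} thus proves (1), and also (\ref{mono})
for $p=0$.

For (2) we note that $a_1\cdots a_r\le e_r\le\binom nra_1\cdots a_r$. Hence
$h(g)-\ln a$ is bounded on $G$, and by (1) it suffices to consider small $\delta>0$.
Then (1) gives $|\tilde e_r/e_r-1|\le\varepsilon:=2n^{3/2}\delta$, and we may assume
$\theta:=4\varepsilon^{1/n}\le1/2$. If $z\in\mathbb C$ lies in none of the discs
$\{|1+za_i|<\theta\}$, then $1+|z|a_i\le2+|1+za_i|\le3\theta^{-1}|1+za_i|$, and so
$$|\tilde P(z)-P(z)|\le\varepsilon P(|z|)\le(3/4)^n|P(z)|.$$
By Rouch\'e's theorem, $P$ and $\tilde P$ have equally many zeros in each component of
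the union of the discs. These components meet the negative axis in disjoint intervals
of logarithmic length at most $3n\theta$. Therefore
$|\ln a_i-\ln\tilde a_i|\le3n\theta$, which proves (2).

We turn to sharpness. Take two monic polynomials of degree $n$ with real zeros
$b_i$ and $\tilde b_i$ which differ exactly in their constant terms. Put
$a_i=1+\varepsilon b_i$ and $\tilde a_i=1+\varepsilon\tilde b_i$. Then $\tilde P-P$ is
a fixed multiple of $\varepsilon^nt^n$, and so $\delta=O(\varepsilon^n)$, while the
left hand side of (2) has the exact order $\varepsilon$.

Finally, for $g=I$ we have $\int_0^\infty\pi_j\,dt/t=n/(j(n-j))$ for $0<j<n$. The
operator
$$y\mapsto j(n-j)(2y_j-y_{j-1}-y_{j+1})$$
acts triangularly on the polynomials in $j$ of degree at most $n$ which vanish at $0$
and $n$, and it has the eigenvalue $n(n-1)$. For a corresponding eigenvector $y$ and
$\eta_j:=y_j-y_{j-1}$, summation by parts gives
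$$\|\eta\|^2=(n-1)\int_0^\infty E(y_{N_t}^2)\,\frac{dt}t>(n-1)\,\eta\cdot\Phi''\eta,$$
because $E(y_{N_t})$ does not vanish identically. The strict inequality persists at
$h(g)$ for nearby $g$ with distinct singular values, and these points are interior to
$h(G)$. So (1) is false with the factor $1/(n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{range}]
By (\ref{derivatives}) and (\ref{gaps}), $\nabla\Phi$ is an injective local
diffeomorphism from $\mathbb R^n$ into the open chamber $\{x_1>\dots>x_n\}$. We claim
that it is proper, and hence onto. Let $\nabla\Phi(h)$ stay in a compact subset of the
chamber. Then $\ln c_n$ is bounded. If some $c_r$ tended to $\infty$, then so would
$$\partial_1\Phi-\partial_n\Phi
=\int_0^\infty\Bigl(1-\frac{1+c_nt^n}{P_h(t)}\Bigr)\frac{dt}t$$
by Fatou's lemma. If some $c_r$ tended to $0$, then so would
$\partial_r\Phi-\partial_{r+1}\Phi$, as $P_h\ge1+c_nt^n$. This proves the claim.

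We have $\sum_r\beta_r=0$ and $\beta_r-\beta_{r+1}=n/(r(n-r))$. By (\ref{gaps}), the
conditions of the theorem thus mean that $\nabla\Phi(h)=m+\beta$. This equation has
exactly one solution, and Lemma \ref{gradient} gives the remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1) for $p=-1$]
Let $0<r<n$. We differentiate (\ref{Q}) with $F=C^p$ at $p=0$. By Lemmas \ref{GN} and
\ref{gradient} and by (\ref{gaps}), the result is
$$e_r\int_0^\infty\frac{t^{r-1}}{P(t)}\,dt=e_r\,d_r'(-1)\,\psi_{r,-1}(g).$$
Moreover, $\psi_{n,-1}=1/e_n$. So if $\ell_{-1}(g)=\ell_{-1}(\tilde g)$, then
$e_n=\tilde e_n$ and
$$0=\sum_{r=1}^{n-1}(e_r-\tilde e_r)\int_0^\infty
t^{r-1}\Bigl(\frac1{\tilde P}-\frac1P\Bigr)dt
=\int_0^\infty\frac{(P-\tilde P)^2}{P\tilde P}\,\frac{dt}t.$$
Hence $P=\tilde P$.
\end{proof}

\section{A Hamiltonian flow and the proof of the uniqueness theorem}

In this section we prove (\ref{mono}) for $p>-1$, $p\ne0$. We call a real matrix $F$
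\emph{admissible} if all $\Delta_r(F)$ are positive, and we then write
$D(F):=(\Delta_r(F)/\Delta_{r-1}(F))_{r=1,\dots,n}$ for its vector of pivots. Fix
$w>0$ and put
$$F_l(t):=C^l(I+tC)^w\qquad(l\in\mathbb Z,\ t\ge0).$$
We have $t^{-w}F_l(t)\to C^{l+w}$ for $t\to\infty$. Thus, by Lemma \ref{GN},
\begin{equation}\label{limit}
\lim_{t\to\infty}\bigl(\ln D(F_l(t))-\ln D(\tilde F_l(t))\bigr)
=(l+w)\bigl(\ell_{l+w}(g)-\ell_{l+w}(\tilde g)\bigr)\qquad(l\ge-1).
\end{equation}

The evolution of the pivots is governed by the polynomial
\begin{equation}\label{Z}
Z(u,v):=\sum_{S\subset\{1,\dots,n\}}\ \prod_{j\notin S}u_j\
\prod_{j\in S}\bigl(v_j-1_{j+1\notin S}\,v_{j+1}\bigr)\qquad(v_{n+1}:=0).
\end{equation}
By Lemma \ref{tridiagonal}, it is a tridiagonal determinant and symmetric in $u,v$.
Where $Z>0$, we put $H(u,v):=\ln Z(u,v)-\sum_r\ln v_r$. Let a dot denote $t\,d/dt$,
so that $\dot F_l=w\,tC(I+tC)^{-1}F_l$. If $F_l$ and $F_{l+1}$ are admissible, Lemma
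\ref{hamilton} shows that $v=D(F_l)$ and $u=tD(F_{l+1})$ satisfy
\begin{equation}\label{flow}
H(u,v)=\ln P(t),\qquad
\frac{\dot v_r}{v_r}=w\,u_r\frac{\partial H}{\partial u_r},\qquad
\frac{\dot u_r}{u_r}=1-w\,v_r\frac{\partial H}{\partial v_r}.
\end{equation}
The function $H$ does not depend on $g$. We shall compare the trajectories of $g$ and
$\tilde g$ by the following principle, which goes back to Rockafellar \cite{Ro}.

\begin{lemma}\label{saddle}
Let $\mathcal Q,\mathcal P\subset\mathbb R^n$ be convex, and let $\mathcal H_t(q,h)$ be
smooth near $\mathcal Q\times\mathcal P$. Assume that on this set $\mathcal H_t$ is
concave in $q$ and strictly convex in $h$. Let $(q,h)$ and $(\tilde q,\tilde h)$ be
solutions in $\mathcal Q\times\mathcal P$ of
$$\dot q=w\nabla_h\mathcal H_t,\qquad\dot h=\zeta-w\nabla_q\mathcal H_t$$
with a fixed $\zeta\in\mathbb R^n$. Then $B:=(q-\tilde q)\cdot(h-\tilde h)$ satisfies
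$\dot B\ge0$, with strict inequality whenever $h\ne\tilde h$.
\end{lemma}

\begin{proof}
Convexity and concavity give
$$\nabla_h\mathcal H_t(q,h)\cdot(h-\tilde h)-\nabla_q\mathcal H_t(q,h)\cdot(q-\tilde q)
\ge\mathcal H_t(\tilde q,h)-\mathcal H_t(q,\tilde h),$$
strictly for $h\ne\tilde h$. Exchange the two solutions and add.
\end{proof}

Concavity will come from the next lemma. It reflects the constant sign of the Mayer
series of a hard-core gas at negative activities; compare \cite{SS}.

\begin{lemma}\label{concave}
Let $\alpha_r>0$, $c_{jr}\ge0$, $W_{-1}=W_0=1$, and
$$W_r=\alpha_rW_{r-1}-\sum_{j=1}^rc_{jr}W_{j-2}\qquad(r=1,\dots,n).$$
\begin{enumerate}
\item[\rm(1)] If all $W_r$ are positive, then $\partial W_n/\partial c_{jr}\le0$.
\item[\rm(2)] Let the $\alpha_r$ be constant, and let each $c_{jr}$ be zero or a
log-convex function on a convex set on which all $W_r$ are positive. Then $\ln W_n$ is
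concave there.
\end{enumerate}
\end{lemma}

\begin{proof}
The ratios $R_r:=W_{r-1}/W_r$ satisfy $R_0=1$ and
$$R_r=\Bigl(\alpha_r-\sum_{j=1}^rc_{jr}R_{j-1}\cdots R_{r-1}\Bigr)^{-1}.$$
By induction, all their partial derivatives in the $c_{jl}$ are nonnegative. Sums and
products of log-convex functions are log-convex. So in case (2), the geometric series
shows inductively that each $R_r$ is log-convex. Now use $1/W_n=R_1\cdots R_n$.
\end{proof}

To locate the trajectories we use Nagumo's theorem in the following form. A polyhedral
cone given by linear inequalities $L_i\ge0$ is forward invariant under a smooth
time-dependent vector field $X$, provided that $L_i(X)\ge0$ at all points of the cone
with $L_i=0$.

\begin{lemma}\label{positive}
For $t>0$ and $l\ge-1$, the matrix $F_l(t)$ is admissible. The pivots of $F_0(t)$ are
strictly decreasing in $r$ and larger than $1$.
\end{lemma}

\begin{proof}
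Fix $T>0$ and $l\ge0$, and suppose that $F_{l+1}$ is admissible on $[0,T]$, with pivots
$y(t)$. By Lemma \ref{GN} and (\ref{Q}), $F_l(0)=C^l$ is admissible with nonincreasing
pivots. As long as $F_l$ stays admissible, (\ref{flow}) shows that $v=D(F_l)$ solves
\begin{equation}\label{ode}
\frac d{dt}\ln v_r=\frac w{tP(t)\,v_1\cdots v_n}\sum_{S\not\ni r}\omega_S,
\end{equation}
where $\omega_S$ is the term of $S$ in (\ref{Z}) for $u=ty(t)$. Each $\omega_S$ in this
sum contains a factor $t$. So the right hand side is a smooth function of $t\in[0,T]$
and $\ln v\in\mathbb R^n$.

On the cone $v_1\ge\dots\ge v_n$ all $\omega_S$ are nonnegative. If moreover
$v_r=v_{r+1}$, then $\omega_S=0$ whenever $r\in S$ and $r+1\notin S$. Hence
$\frac d{dt}\ln(v_r/v_{r+1})\ge0$ at such a point, and for $t>0$ the set
$S=\{r+1,\dots,n\}$ makes this inequality strict. Thus $v$ remains in the cone, and it
cannot lie on its boundary at a time $t>0$. By (\ref{ode}), each $v_r$ increases
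strictly. Consequently $F_l$ is admissible on all of $[0,T]$, and
\begin{equation}\label{lower}
\Delta_r(F_l(t))\ge\Delta_r(C^l)>0.
\end{equation}

Now let the $a_i$ be distinct. By Lemma \ref{companion}(1),
$\Delta_r(F_l(t))/(a_1\cdots a_r)^l$ converges for $l\to\infty$ uniformly on $[0,T]$
to a positive continuous function. So $F_l$ is admissible for large $l$, and downward
induction proves (\ref{lower}) for all $l\ge0$. By continuity, (\ref{lower}) holds for
arbitrary $a_i$. The first part of the proof, applied with $l=0$, now gives the
assertion on the pivots of $F_0$. Finally, (\ref{Q}) with $F=F_0$ shows that
$\Delta_r(F_{-1})>0$ for $r<n$, and the case $r=n$ is clear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1) for $p>0$]
Take $w=p$, and put
$$q:=\ln D(F_0),\qquad h:=\ln D(F_1)-q,\qquad
\mathcal H_t(q,h):=H(t\exp(q+h),\exp q).$$
Then (\ref{flow}) is the system of Lemma \ref{saddle} with $\zeta=0$. By Lemma
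\ref{positive}, $q$ lies in $\mathcal Q:=\{q_1>\dots>q_n\}$ for $t>0$. Let
$\mathcal P:=\mathbb R^n$.

On $\mathcal Q\times\mathcal P$ all $2^n$ terms of (\ref{Z}) are positive, and so
$\mathcal H_t$ is strictly convex in $h$. By Lemma \ref{tridiagonal},
$\exp\mathcal H_t=W_n$, where $W_0=1$, $W_1=1+t\exp h_1$, and
$$W_r=(1+t\exp h_r)\,W_{r-1}-t\exp(h_r+q_r-q_{r-1})\,W_{r-2}.$$
Here $W_r>0$ by (\ref{Z}) in dimension $r$. Hence $\mathcal H_t$ is concave in $q$ by
Lemma \ref{concave}.

At $t=0$ we have $q=\tilde q=0$ and $h=h(g)\ne h(\tilde g)=\tilde h$. Lemma \ref{saddle}
therefore gives $\lim_{t\to\infty}B>0$. With
$\delta_p:=\ell_p(g)-\ell_p(\tilde g)$ and (\ref{limit}), this means
$$(p+1)\,\delta_p\cdot\delta_{p+1}>p\,\|\delta_p\|^2,$$
which implies (\ref{mono}).
\end{proof}

For $-1<p<0$ this argument cannot be run backwards in time. Indeed, by (\ref{Q}) the
pivots of $C^p$ are then increasing, and (\ref{Z}) has negative terms. We instead take
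$w:=p+1\in\,]0,1[$, work with the pair $F_{-1},F_0$, and modify the last momentum. Put
$$u:=D(F_0),\qquad v:=t^{-1}D(F_{-1}),\qquad
b:=\bigl(v_1,\dots,v_{n-1},(1-u_n^{-1})v_n\bigr),$$
$$q:=\ln u,\qquad h:=-\ln b,\qquad\mathcal H(q,h):=H(u,v).$$
The function $H$ is invariant under a common scaling of $u$ and $v$. Moreover, $h_n$
differs from $-\ln v_n$ by a function of $q_n$ alone. Hence (\ref{flow}) and the chain
rule give
\begin{equation}\label{flow2}
\dot q=w\nabla_h\mathcal H,\qquad\dot h=(1,\dots,1)-w\nabla_q\mathcal H.
\end{equation}
From now on let
$$\mathcal Q:=\{q_1>\dots>q_n>0\},\qquad\mathcal P:=\{h_1\ge\dots\ge h_n\ge0\}.$$

\begin{lemma}\label{saddle2}
The function $\mathcal H$ is smooth on $\mathcal Q\times\mathbb R^n$ and strictly
convex in $h$. For $h\in\mathcal P$ it is concave in $q$.
\end{lemma}

\begin{proof}
For $q\in\mathcal Q$, all terms in the expansion (\ref{Z}) of $Z(v,u)=Z(u,v)$ are
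positive. This gives the first assertion. For the second one we write
$$\mathcal H=\ln W+\sum_r(q_r+h_r),\qquad
W:=(1-u_n^{-1})\frac{Z(u,v)}{u_1\cdots u_n}>0.$$
We claim that
\begin{equation}\label{W}
W=\sum_{S}\prod_{j\in S}\frac{b_j-1_{j+1\notin S}\,b_{j+1}}{u_j}
\qquad\text{with}\qquad b_{n+1}:=1.
\end{equation}
Indeed, by (\ref{Z}), $Z(u,v)/(u_1\cdots u_n)=U_0+v_nU_1$ with $U_0,U_1$ independent
of $v_n$, and the sets $S\ni n$ contribute $v_nU_0/u_n$ to this sum. Thus
$W=(U_0+b_nU_1)-U_0/u_n$. The bracket is the right hand side of (\ref{W}) with
$b_{n+1}=0$, and the last term turns the factor $b_n$ of the sets $S\ni n$ into
$b_n-1$.

Let $W_r$ be the part of (\ref{W}) with $S\subset\{1,\dots,r\}$. For $r\in S$ we split
off the maximal interval $\{j,\dots,r\}$ contained in $S$. This gives the recursion of
Lemma \ref{concave} with $\alpha_r=1$ and
\begin{equation}\label{c}
c_{jr}=b_j\cdots b_{r-1}\,(b_{r+1}-b_r)\exp(-q_j-\dots-q_r).
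\end{equation}
For $h\in\mathcal P$ these coefficients are zero or log-convex in $q$.

It remains to check that all $W_r$ are positive. The ray $q+s(1,\dots,1)$, $s\ge0$,
lies in $\mathcal Q$, and all $W_r$ tend to $1$ for $s\to\infty$. Wherever all $W_r$
are nonnegative, the recursion gives $W_1\ge\dots\ge W_n=W>0$. So no $W_r$ can reach
zero as $s$ decreases to $0$.
\end{proof}

\begin{lemma}\label{cone}
For $t\to0$ we have $q\to0$ and $b_r\to1-(1-w)/r$. For all $t>0$,
$(q,h)\in\mathcal Q\times\mathcal P$.
\end{lemma}

\begin{proof}
The assertions on $q$ follow from $F_0(0)=I$ and Lemma \ref{positive}. For $r<n$, parts
(3) and (4) of Lemma \ref{companion} give
$$\Delta_r(t^{-1}F_{-1})
=\det\Bigl(\bigl((tC)^{i-j-1}(I+tC)^w\bigr)_{11}\Bigr)_{i,j\le r}
\ \longrightarrow\ \det\binom w{j-i+1}_{i,j\le r}.$$
By the Jacobi--Trudi identity, the limit is the coefficient $(w)_r/r!$ of $x^r$ in
$(1-x)^{-w}$, where $(w)_r:=w(w+1)\cdots(w+r-1)$. Furthermore,
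$\Delta_n(t^{-1}F_{-1})=P(t)^w/(e_nt^n)$, and by Lemma \ref{companion}(4),
$$u_n^{-1}=\bigl((I+tC)^{-w}\bigr)_{nn}=1-\frac{(w)_n}{n!}\,e_nt^n+O(t^{n+1}).$$
Hence $b_1\cdots b_r\to(w)_r/r!$ for all $r\le n$, which proves the stated limits. As
$0<w<1$, we obtain $h\in\mathcal P$ for small $t$.

We now regard the second equation of (\ref{flow2}) as an equation for $h$ with given
$q(t)$, and verify Nagumo's condition. On $\mathcal P$ the numbers
$\gamma_{jl}:=-c_{jl}\,\partial\ln W/\partial c_{jl}$ are nonnegative by Lemma
\ref{concave}(1), and by (\ref{c}),
$$\dot h_r=1-w-w\sum_{j\le r\le l}\gamma_{jl}.$$
If $r<n$ and $h_r=h_{r+1}$, then $c_{jr}=0$ for all $j$, and so
$\dot h_r-\dot h_{r+1}=w\sum_{l>r}\gamma_{r+1,l}\ge0$. If $h_n=0$, then $c_{jn}=0$ for
all $j$, and so $\dot h_n=1-w>0$. Thus $\mathcal P$ is invariant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1) for $-1<p<0$]
By Lemmas \ref{saddle2} and \ref{cone}, Lemma \ref{saddle} applies to (\ref{flow2}),
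and $B\to0$ for $t\to0$. For small $t$, parts (2) and (4) of Lemma \ref{companion} give
$$b_1(t)=\sum_{l\ge0}\binom w{l+1}(C^l)_{11}\,t^l,\qquad
\frac1{P(t)}=\sum_{l\ge0}(C^l)_{11}(-t)^l.$$
None of the binomial coefficients vanishes, and so the function $b_1$ determines $P$.
Hence $h(t)\ne\tilde h(t)$ for some $t$, and $\lim_{t\to\infty}B>0$. Since
$u_n\to\infty$ for $t\to\infty$, (\ref{limit}) shows that this limit is
$$w(1-w)\,\bigl(\ell_{p+1}(g)-\ell_{p+1}(\tilde g)\bigr)\cdot
\bigl(\ell_p(g)-\ell_p(\tilde g)\bigr).$$
This completes the proof of Theorem \ref{main}(1).
\end{proof}

\section{Failure of uniqueness below the order $-1$}

Let $p=-s$ with $1<s\le4/3$. We regard $\ell_p$ as a function of $x=\ln a$ on the open
chamber $\{x_1>\dots>x_n\}$. Its Jacobian determinant $J(x)$ equals that of
$(\frac1p\ln\psi_{r,p})_{r=1,\dots,n}$. We determine the sign of $J$ at both ends of
the chamber.

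\begin{lemma}\label{far}
For every $n$ we have $J(\tau(n,n-1,\dots,1))>0$ for all large $\tau$.
\end{lemma}

\begin{proof}
Let $\omega_r:=(1,\dots,1,0,\dots,0)$ with $r$ entries $1$. For $r<n$ the exponents
$\lambda_j$ in (\ref{alternant}) are distinct, and they become decreasing when
$\lambda_r$ and $\lambda_{r+1}$ are exchanged. In each of the two determinants in
(\ref{alternant}), the term with decreasing exponents dominates for $\tau\to\infty$.
Therefore
$$\nabla_x\Bigl(\frac1p\ln\psi_{r,p}\Bigr)\longrightarrow
\omega_r-\Bigl(1-\frac1s\Bigr)(2\omega_r-\omega_{r-1}-\omega_{r+1}).$$
For $r=n$ the gradient equals $\omega_n$. So $J$ tends to $\det(I-(1-1/s)\Gamma)$,
where $\Gamma$ is the Cartan matrix of type $A_{n-1}$. The eigenvalues of $\Gamma$ lie
in $]0,4[$, and $1-1/s\le1/4$. Hence the limit is positive.
\end{proof}

\begin{lemma}\label{near}
There is an $n$ such that $J(x)<0$ for all $x$ in the chamber which are close to $0$.
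\end{lemma}

\begin{proof}
For a partition $\kappa$, let $\chi_\kappa$ be the Schur polynomial, $H_\kappa$ the
product of the hook lengths, and $[z]_\kappa:=\prod_{(i,j)\in\kappa}(z+j-i)$. We use
the standard identities (see \cite{M})
$$\det(I-X)^{-s}=\sum_\kappa\frac{[s]_\kappa}{H_\kappa}\chi_\kappa(X),\qquad
\int_K\chi_\kappa(k^*XkY)\,dk=\frac{\chi_\kappa(X)\chi_\kappa(Y)}{\chi_\kappa(I)}.$$
For a projection $Y$ of rank $r$ we have $\chi_\kappa(Y)=[r]_\kappa/H_\kappa$. Thus,
near $a=(1,\dots,1)$,
$$\psi_{r,p}=\sum_\kappa\frac{[s]_\kappa[r]_\kappa}{[n]_\kappa H_\kappa}\,
\chi_\kappa(1-a_1,\dots,1-a_n).$$
This is an analytic function of the elementary symmetric polynomials
$\varepsilon_1,\dots,\varepsilon_n$ of the $a_i-1$. In these variables
$\chi_\kappa(1-a)$ has a linear term only for the hooks $\kappa=(m-j,1^j)$, and this
term is $(-1)^{j+1}\varepsilon_m$. Hence, at $\varepsilon=0$,
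$$\frac\partial{\partial\varepsilon_m}\Bigl(\frac1p\ln\psi_{r,p}\Bigr)
=\frac1{s\,m!}\sum_{j=0}^{m-1}(-1)^j\binom{m-1}j\frac{(s-j)_m\,(r-j)_m}{(n-j)_m}.$$
The right hand side is a polynomial in $r$ of degree at most $m$ without constant term.
Its coefficient of $r^m$ is $\frac{(s)_m}{s\,m!\,(n)_m}(1-\rho(m,n))$ with
$$\rho(m,n):=(s-1)\sum_{j=1}^{m-1}\frac{(2-s)_{j-1}}{j!}
\prod_{i=1}^j\frac{m-i}{m-i+s}\Bigl(1+\frac m{n-i}\Bigr).$$
We have $\det(r^m)_{r,m=1,\dots,n}>0$ and
$\det(\partial\varepsilon_m/\partial x_i)=e_n\prod_{i<j}(a_i-a_j)>0$. So near $0$, $J$
has the sign of $\prod_{m=1}^n(1-\rho(m,n))$, provided that this product is not zero.

For $n\to\infty$, the $j$-th summand of $\rho(n,n)$ tends to
$(s-1)2^j(2-s)_{j-1}/j!$. These limits have an infinite sum, and so
$\rho(n,n)\to\infty$. Let $n$ be minimal with $\rho(n,n)>1$. Then $\rho(1,n)=0$, and
$\rho(m,n)<\rho(m,m)\le1$ for $2\le m<n$. Thus the product is negative.
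\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
An injective continuous map from a connected open subset of $\mathbb R^n$ to
$\mathbb R^n$ has constant local degree. If it is smooth, its Jacobian determinant
therefore cannot take both signs. By Lemmas \ref{far} and \ref{near}, there is an $n$
for which $\ell_p$ is not injective on the chamber.
\end{proof}

\section{Appendix}

This appendix contains the matrix identities used above. They are essentially known:
(\ref{Q}) is the $Q$-system of type $A$, and the bidiagonal pencil in Lemma
\ref{hamilton} is a Lax pencil of the relativistic Toda chain; see \cite{Ru} and
\cite{KMZ}. We give the short proofs in our normalization. Below, $F=f(C)$ for a real
analytic function $f$ on $]0,\infty[$.

\begin{lemma}\label{companion}
\begin{enumerate}
\item[\rm(1)] Let the $a_i$ be distinct, and let $V_f$ arise from $V:=(a_i^{n-j})$ by
multiplying the first $r$ entries of the $i$-th row by $f(a_i)$. Then
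$$\Delta_r(F)=\frac{\det V_f}{\det V}
=\sum_{|S|=r}\ \prod_{i\in S}f(a_i)\prod_{i\in S,\,j\notin S}\frac{a_i}{a_i-a_j}.$$
\item[\rm(2)] $\Delta_r(C)=e_r$ and
$\bigl(tC(I+tC)^{-1}\bigr)_{rr}=\sum_{j\ge r}e_jt^j/P(t)$.
\item[\rm(3)] $\Delta_r(F)=\det\bigl((C^{i-j}F)_{11}\bigr)_{i,j\le r}$, and for
$0<r<n$,
\begin{equation}\label{Q}
\Delta_r(F)^2-\Delta_{r-1}(F)\Delta_{r+1}(F)=\Delta_r(CF)\,\Delta_r(C^{-1}F).
\end{equation}
\item[\rm(4)] $(C^{-l})_{11}=(C^l)_{nn}=0$ for $0<l<n$, and
$(C^n)_{nn}=(-1)^{n-1}e_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $C$ represents multiplication by $z$ modulo $\prod_i(z-a_i)$ in the basis
$z^{n-1},\dots,z,1$. This gives (4) and $VF={\rm diag}(f(a_i))V$. For (1), multiply $V$
by the matrix whose first $r$ columns are those of $F$ and whose other columns are
those of $I$. The product is $V_f$, and Laplace's expansion yields the sum.

Expansion along the first column gives $\Delta_r(C)=e_r$. Every principal submatrix of
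$C$ other than the upper left ones has a zero column. Hence
$$\det\bigl(I+t\,{\rm diag}(y_1,\dots,y_n)C\bigr)=\sum_je_jt^jy_1\cdots y_j.$$
The logarithmic derivative in $y_r$ at $y=(1,\dots,1)$ gives (2).

The first column of $C^{1-j}$ is the $j$-th unit vector. The first row of $C^{i-1}$ is
the $i$-th unit vector plus a combination of the preceding ones. This proves the
Toeplitz formula in (3), and (\ref{Q}) is the Desnanot--Jacobi identity for this
determinant.
\end{proof}

\begin{lemma}\label{tridiagonal}
The polynomial $Z(u,v)$ in {\rm(\ref{Z})} is the determinant of the tridiagonal matrix
with the entries $u_j+v_j$, $u_{j+1}$ and $v_{j+1}$ at the positions $(j,j)$, $(j,j+1)$
and $(j+1,j)$. In particular, $Z(u,v)=Z(v,u)$.
\end{lemma}

\begin{proof}
The determinant is a sum over the tilings of $\{1,\dots,n\}$ by single points $j$ of
weight $u_j$ or $v_j$ and pairs $\{j,j+1\}$ of weight $-u_{j+1}v_{j+1}$. Collect the
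terms which contain precisely the $u_j$ with $j\notin S$. A pair $\{j,j+1\}$ can then
occur exactly when $j\in S$ and $j+1\notin S$. These pairs are disjoint, so they can be
chosen independently, and (\ref{Z}) follows.
\end{proof}

\begin{lemma}\label{hamilton}
Let $t>0$, let $F$ and $tCF$ be admissible with pivots $v$ and $u$, and put
$A:=tC(I+tC)^{-1}$. Then $Z(u,v)=P(t)\,v_1\cdots v_n$, and at $s=0$,
$$\frac d{ds}\ln D\bigl((I+sA)F\bigr)_r=u_r\frac{\partial H}{\partial u_r},\qquad
\frac d{ds}\ln D\bigl((I+sA)CF\bigr)_r=-v_r\frac{\partial H}{\partial v_r}.$$
\end{lemma}

\begin{proof}
Write $F=L_0R_0$ and $tCF=L_1R_1$ with unipotent lower triangular $L_i$ and upper
triangular $R_i$. The diagonals of $R_0$ and $R_1$ are $v$ and $u$. As $C$ and $F$
commute,
$$X:=L_1^{-1}L_0=R_1(tC)^{-1}R_0^{-1},\qquad Y:=R_1R_0^{-1}=L_1^{-1}\,tC\,L_0.$$
The matrix $C$ has ones on the superdiagonal and zeros above it, and $C^{-1}$ has ones
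on the subdiagonal and zeros below it. Hence $X$ is lower and $Y$ is upper bidiagonal,
with
$$X_{rr}=1,\quad X_{r+1,r}=\frac{u_{r+1}}{tv_r},\qquad
Y_{rr}=\frac{u_r}{v_r},\quad Y_{r,r+1}=t.$$
Moreover, $\det(X+Y)=\det(I+tC)=P(t)$. Differentiating the two factorizations, we see
that the derivatives in the lemma are the $(r,r)$-entries of
$$L_0^{-1}AL_0=(X+Y)^{-1}Y\qquad\text{and}\qquad L_1^{-1}AL_1=Y(X+Y)^{-1}.$$
These entries and $\det(X+Y)$ do not change when $X$ and $Y$ are conjugated by the same
diagonal matrix. We may thus assume that $X=E^{\mathsf T}$ and
$Y={\rm diag}(v)^{-1}E\,{\rm diag}(u)$, where $E$ has ones on the diagonal and the
superdiagonal and zeros elsewhere. By Lemma \ref{tridiagonal}, we then have
$\det(X+Y)=Z(u,v)/(v_1\cdots v_n)$ identically in $u$ and $v$. The logarithmic
derivatives of this identity in $u_r$ and $v_r$ give the claim.
\end{proof}

\end{document}
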